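# THE CRITICAL VARIANCE FOR RANDOM PERTURBATIONS OF ELITIST DESCENT METHODS IN NONSMOOTH NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We study descent methods that draw Gaussian trial points of variance $\sigma^2a/\ln(k+d)$ at iteration $k$ and keep the best point. They are known to converge to the global minimum when $a$ is large enough. For continuous objectives with compact sublevel sets, we show that the critical value for almost sure convergence, over all descent rules and starting points, is $a^*=\Delta^2/(2\sigma^2)$. Here $\Delta$ is the largest distance from a nonglobal local minimizer in the initial sublevel set to the set of better points. For locally Lipschitz objectives with a Hölder error bound, a necessary and sufficient condition settles the case $a=a^*$. Under further regularity assumptions, and for descent steps shorter than $\Delta$, we find the exact asymptotics of the logarithm of the failure probability.

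**Keywords:** global optimization, random perturbation, elitist dynamics, critical variance, nonsmooth optimization

## 1. Introduction

Many models in control, design and data analysis require the value

$$l^*=\min_S f,$$

where $S$ is $\mathbb R^n$ or a box, and $f$ is neither convex nor differentiable. A descent method, such as a variable metric method, moves from $X_k$ to a point $T_k$ with $f(T_k)\le f(X_k)$, and it may stop at a local minimizer. One remedy is to draw trial points $T_k+\xi_kZ_k^i$, $i=1,\dots,m$, and to retain the best available point. The usual choice is

$$Z_k^i\sim N(0,\sigma^2\mathrm{Id}),\qquad \xi_k=\sqrt{a/\ln(k+d)},\qquad a>0,\ d>1. \tag{1}$$

This scheme was studied for the gradient method by Pogu and Souza de Cursi (1994), and it is still being adapted to other methods (Ettahiri and El Mouatasim, 2023).

For variable metric methods and locally Lipschitz $f$, El Mouatasim, Ellaia and Souza de Cursi (2006, Theorem 1) proved that $f(X_k)\to l^*$ almost surely for sufficiently large $a$. Their argument needs $a>\beta^2/(2\sigma^2)$, where $\beta$ is at least the diameter of the initial sublevel set. It counts only direct jumps to a neighbourhood of a global minimizer, as in the classical theory of random search (Solis and Wets, 1981). The almost sure convergence theorem of Gerber and Bornn (2018, Theorem 1) for shrinking kernels also allows Metropolis acceptance, but it rests on the same principle. It requires a nonsummable lower bound on the proposal densities over all pairs of points.

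Several works suggest that the diameter is the wrong quantity. In discrete spaces, elitist search is governed by the length of the valleys to be crossed (Oliveto *et al.*, 2016). Rudolph (2001) used summable jump probabilities to prove premature convergence of a self-adaptive method. Chen *et al.* (2019) studied points that are optimal within a prescribed radius, and approximated them by deterministic inspection. For simulated annealing on a finite set, Hajek (1988) identified the critical cooling constant as the largest *depth* of a nonglobal local minimum. Integral tests at critical cooling have recently been given for annealing diffusions (Wang and Zhu, 2026). To our knowledge, no corresponding sharp result is available for (1).

In this work we show that the critical constant for (1) is determined by a *width*. Let $\Delta$ be the largest distance from a nonglobal local minimizer in the initial sublevel set to the set of strictly better points, and let $a^*=\Delta^2/(2\sigma^2)$.

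- For continuous $f$ with compact sublevel sets, every descent rule converges globally if $a>a^*$, with failure probability at most $\exp(-k^{1-a^*/a-o(1)})$. The guarantee is false for every $a<a^*$ (Theorem 1). A similar threshold holds for all positive, radially nonincreasing perturbation densities (Proposition 1).
- If $f$ is locally Lipschitz and satisfies a Hölder error bound, a series decides whether the guarantee holds at $a=a^*$. When local minimizers have distinct values, this is a geometric integral test (Theorem 2).
- With additional regularity of the level sets and short descent steps, the logarithm of the failure probability has an explicit equivalent that does not depend on the descent rule (Theorem 3).

For the Rastrigin function started at $(5,\dots,5)$, the earlier argument needs $\sigma^2a>50n$, whereas $\sigma^2a>1/2$ suffices in every dimension.

## 2. Notation and Assumptions

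The set $S\subset\mathbb R^n$ is closed and convex, with nonempty interior. The function $f:S\to\mathbb R$ is continuous, and all the sets $S_c=\{x\in S: f(x)\le c\}$ are compact. We put $f=+\infty$ outside $S$, and $S^*=S_{l^*}$. A level $\gamma>l^*$ is fixed, and the starting point $X_0=x_0$ belongs to $S_\gamma$. The usual choice is $\gamma=f(x_0)$.

We write $B(x,r)$ for the open Euclidean ball and meas for Lebesgue measure. Contracting a fixed ball of $S$ towards $x$ gives $v_0>0$ such that

$$\operatorname{meas}(S\cap B(x,t))\ge v_0t^n,\qquad x\in S_\gamma,\ 0<t\le1. \tag{2}$$

When $f$ is locally Lipschitz, $\Lambda\ge1$ denotes a Lipschitz constant on $\{y\in S:\operatorname{dist}(y,S_\gamma)\le1\}$.

Let $(\mathcal F_k)$ be a filtration. A *descent rule* provides $\mathcal F_k$-measurable points $T_k$ with $f(T_k)\le f(X_k)$. It may use the whole past and auxiliary randomness.

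The perturbations $P_k^1,\dots,P_k^{m_k}$, where $m_k\ge1$ is deterministic, are $\mathcal F_{k+1}$-measurable, mutually independent and independent of $\mathcal F_k$. Each has density $\psi_k(\|z\|)$, where $\psi_k$ is positive and nonincreasing. The next iterate $X_{k+1}$ is the first point of the list

$$X_k,\quad T_k,\quad T_k+P_k^1,\ \dots,\ T_k+P_k^{m_k}$$

at which $f$ is smallest. With $U_k=f(X_k)$, we have $U_{k+1}\le f(T_k)\le U_k$. Thus $U_k$ and $f(T_k)$ decrease to the same limit $U\ge l^*$.

## 3. Traps and Descent Rules

Let $L(x)=\{z\in S:f(z)<f(x)\}$. Define

$$\rho(x)=\operatorname{dist}(x,L(x))\ \text{ on } S\setminus S^*,\qquad \rho=0\ \text{ on } S^*,\qquad \Delta=\sup_{S_\gamma}\rho .$$

A point $x\in S_\gamma$ with $\rho(x)>0$ is called a *trap*. The traps are exactly the nonglobal local minimizers in $S_\gamma$. When $\Delta>0$, the set of *widest traps* and the set of their values are

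$$\mathcal M=\{x\in S_\gamma:\rho(x)=\Delta\},\qquad \mathcal C=f(\mathcal M).$$

**Lemma 1.**

(a) *The function $\rho$ is upper semicontinuous. If $\Delta>0$, then $\mathcal M$ is nonempty and compact, and $\mathcal C$ is finite.*

(b) *If $K\subset S_\gamma\setminus S^*$ is compact and $\rho<r$ on $K$, there are $\eta,v>0$ such that*

$$\operatorname{meas}\{z\in B(y,r):f(z)\le f(y)-\eta\}\ge v\qquad\text{for all }y\in K.$$

*Proof.* Let $x\notin S^*$ and $\rho(x)<r$. Choose $z\in L(x)\cap B(x,r)$. By continuity, there are $\eta_x>0$ and neighbourhoods $A_x$ of $x$ and $A_x'$ of $z$, open in $S$, such that

$$\|z'-y\|<r,\qquad f(z')\le f(y)-\eta_x\qquad (y\in A_x,\ z'\in A_x').$$

The set $A_x'$ has positive measure, so covering $K$ by finitely many sets $A_x$ proves (b).

Since $\rho<r$ on $A_x$, the function $\rho$ is upper semicontinuous at $x$. At $x\in S^*$ this follows from $\rho(y)\le\|y-x\|$. Hence the supremum $\Delta$ is attained on a compact set. Two points of $\mathcal M$ with different values are at least $\Delta$ apart, so $\mathcal C$ is finite. ■

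Negative results need a restriction on the descent rule, since an arbitrary rule might jump directly to $S^*$. We say that the rule has *range* $\lambda$ if $\|T_k-X_k\|\le\lambda$ for all $k$. It *rests at* $x$ if $T_k=x$ whenever $X_0=\dots=X_k=x$.

The variable metric rule of El Mouatasim *et al.* (2006), with normalized direction and optimal step in $[0,\overline\omega]$, has range $\overline\omega$. For every $\overline\omega$, it rests at an interior trap if the generalized gradient $0$ is used there, as happens when $f$ is differentiable at that point. It also rests at any trap $x$ if $\overline\omega<\rho(x)$ and the shortest optimal step is taken.

A trap $x$ is *strict* if $f(y)>f(x)$ whenever $0<\|y-x\|<\rho(x)$.

**Remark 1.** If local minimizers have distinct values, then every trap is strict, because a point of $B(x,\rho(x))$ with value $f(x)$ is itself a local minimizer. The values are distinct for $f+\langle w,\cdot\rangle$, for almost every $w\in\mathbb R^n$. Indeed, two local minimizers with the same value both minimize this function on some set $K=S\cap(B_1\cup B_2)$, where $B_1,B_2$ are closed balls with rational centres and radii. Both are then supergradients at $w$ of the concave function $w'\mapsto\min_K(f+\langle w',\cdot\rangle)$. That function is differentiable almost everywhere, and there are countably many sets $K$.

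**Lemma 2.** *Let $x$ be a strict trap, let $c=f(x)$, and let the rule have range $\lambda$. Take $\delta>0$ with $r:=\rho(x)-2\delta>\lambda$. For some $\eta>0$ there is a partition $\{f<c+\eta\}=N\cup F$, with $N=\{f<c+\eta\}\cap B(x,\delta)$ and $\operatorname{dist}(N,F)\ge r$, such that:*

(a) *If $X_k\in N$, then $T_k\in N$, and $X_{k+1}\in N$ unless a trial point falls in $F\cap L(T_k)$.*

(b) *If $\mathbb P(f(T_0)>c)>0$, then $\mathbb P(X_k\in N)>0$ for all $k\ge1$.*

*Proof.* We have $f>c$ on the compact set $\{y\in S:\delta\le\|y-x\|\le\rho(x)-\delta\}$. Hence $f\ge c+\eta$ there for some $\eta>0$, which gives the partition.

If $X_k\in N$, then $T_k\in N\cup F$, and $\lambda<r$ excludes $F$. A trial point is selected only if it belongs to $L(T_k)\subset N\cup F$. This proves (a).

If $f(T_0)>c$, then $N\cap L(T_0)$ is a neighbourhood of $x$ in $S$. With positive probability, all the trial points of the first iteration fall in it. At each later iteration, they all avoid the bounded set $F$ with positive conditional probability. This proves (b). ■

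## 4. Random Perturbation of the Descent Rule

### 4.1. Reach of the Perturbation

Define

$$Q_k(y,A)=\int_A\psi_k(\|z-y\|)\,dz,\qquad p_k(y)=Q_k(y,L(y)).$$

For every trap $x$,

$$p_k(x)<1,\qquad p_k(x)\le\operatorname{meas}(S_\gamma)\,\psi_k(\rho(x)). \tag{3}$$

The *reach* of the perturbation is

$$R=\sup\Big\{r>0:\sum_k m_k\psi_k(r)=\infty\Big\}\in[0,\infty],\qquad \sup\emptyset=0.$$

The series diverges for $r<R$ and converges for $r>R$. For Gaussian perturbations, $R$ is given by a version of Cahen's classical formula for the abscissa of convergence of a Dirichlet series.

**Lemma 3.** *Let $P_k^i\sim N(0,s_k^2\,\mathrm{Id})$, where $s_k>0$ is nonincreasing and tends to zero, and let $\overline m_k=m_0+\dots+m_k$. Then $R^2=2\limsup_k s_k^2\ln\overline m_k$.*

*Proof.* Denote the right-hand side by $\Theta$. If $r^2<\Theta$, there is $\vartheta<1$ such that $r^2/(2s_k^2)\le\vartheta\ln\overline m_k$ for infinitely many $k$. For these $k$,

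$$\sum_{j\le k}m_j\psi_j(r)\ge(2\pi s_0^2)^{-n/2}\,\overline m_k^{\,1-\vartheta}\to\infty .$$

If $r^2>\Theta$, then $\psi_k(r)=\exp(-(1+o(1))r^2/(2s_k^2))\le\overline m_k^{\,-\vartheta}$ for some $\vartheta>1$ and all large $k$. Moreover, $\sum_km_k\overline m_k^{\,-\vartheta}\le\sum_{i\ge1}i^{-\vartheta}<\infty$. ■

We next record a standard supermartingale argument. Let $W:[l^*,\gamma]\to[0,\infty)$ be nondecreasing. For $y\in S_\gamma$, define $q_k(y)\in[0,1]$ by

$$\mathbb E\,W\big(\min\{f(y),f(y+P_k^1),\dots,f(y+P_k^{m_k})\}\big)=(1-q_k(y))\,W(f(y)),$$

with $q_k(y)=1$ if $W(f(y))=0$. Suppose that $A\subset L(y)$ and $W\circ f\le(1-\tau)W(f(y))$ on $A$, where $0\le\tau\le1$. Considering the event that some trial point falls in $A$, we get

$$q_k(y)\ge\tau\big(1-e^{-m_kQ_k(y,A)}\big). \tag{4}$$

**Lemma 4.** *For every descent rule:*

(a) *$\sum_kq_k(T_k)<\infty$ almost surely on $\{W(U)>0\}$.*

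(b) *If $q_k\ge\overline q_k$ on $S_\gamma$ for $k\ge k_0$, where the $\overline q_k$ are constants, then $\mathbb E\,W(U_k)\le W(\gamma)\exp(-\sum_{k_0\le j<k}\overline q_j)$.*

*Proof.* We have

$$\mathbb E[W(U_{k+1})\mid\mathcal F_k]=(1-q_k(T_k))W(f(T_k))\le e^{-q_k(T_k)}W(U_k).$$

Thus $W(U_k)\exp(\sum_{j<k}q_j(T_j))$ is a nonnegative supermartingale. Its mean is at most $W(\gamma)$, which gives (b). It is almost surely bounded, and $W(U_k)\ge W(U)$, which gives (a). ■

### 4.2. Threshold for Convergence to a Global Minimum

**Proposition 1.**

(a) *For every descent rule, almost surely either $U=l^*$, or $(T_k)$ has a cluster point $x$ with $f(x)=U$ and $\rho(x)\ge R$. In particular, $R>\Delta$ implies $U=l^*$ almost surely.*

(b) *Let $x$ be a trap with $\rho(x)>R$. If $x_0=x$ and the rule rests at $x$, then $\mathbb P(X_k=x\text{ for all }k)>0$.*

(c) *Let $x$ be a strict trap with $\rho(x)>R$. If the rule has range $\lambda<\rho(x)$ and $\mathbb P(f(T_0)>f(x))>0$, then $\mathbb P(U\ge f(x))>0$. If also $R>0$, then $\mathbb P(X_k\to x)>0$.*

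*Proof.* (a) The set $D=S^*\cup\{y\in S_\gamma:\rho(y)\ge R\}$ is compact by Lemma 1(a). Let $K_j=\{y\in S_\gamma:\operatorname{dist}(y,D)\ge1/j\}$. If $K_j$ is nonempty, upper semicontinuity gives $r<R$ such that $\rho<r$ on $K_j$. Take $W(u)=e^u$. By Lemma 1(b) and (4),

$$q_k(y)\ge(1-e^{-\eta})\big(1-e^{-vm_k\psi_k(r)}\big),\qquad y\in K_j. \tag{5}$$

The right-hand side is not summable. By Lemma 4(a), almost surely, for every $j$ we have $T_k\notin K_j$ infinitely often. Hence $(T_k)$ has a cluster point in $D$, and the value of $f$ there is $U$.

(b) The probability in question equals

$$\prod_{k\ge0}(1-p_k(x))^{m_k}, \tag{6}$$

which is positive by (3).

(c) Apply Lemma 2 with $\delta$ so small that $r>\max(\lambda,R)$. While $X_k\in N$, each trial point falls in $F$ with conditional probability at most

$$b_k=\min\{\operatorname{meas}(F)\psi_k(r),\ \mathbb P(\|P_k^1\|\ge r)\}<1 .$$

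Since $\sum m_kb_k<\infty$,

$$\mathbb P(X_k\in N\text{ for all }k\ge1)\ge\mathbb P(X_1\in N)\prod_{k\ge1}(1-b_k)^{m_k}>0 .$$

On this event $U\ge f(x)$.

If $R>0$, require also $\delta<R$. Almost surely on the same event, (a) gives a point $x'$ with $f(x')=U$ and $\|x'-x\|\le\delta<\rho(x')$. Thus $x\notin L(x')$, and so $U=f(x)$. By strictness, $x$ is the only cluster point of $(X_k)$. ■

**Remark 2.** Part (a) uses only that the density is at least $\psi_k(\|z\|)$. Since $\Delta<\operatorname{diam}S_\gamma$, it contains Proposition 1 of El Mouatasim *et al.* (2006).

For the rest of Sections 4.2 and 4.3, the perturbations are $P_k^i=\xi_kZ_k^i$ as in (1), and $m_k=m$. With $\ell_k=\ln(k+d)$,

$$R=\sigma\sqrt{2a},\qquad \psi_k(r)=\Big(\frac{\ell_k}{\pi R^2}\Big)^{n/2}e^{-\ell_kr^2/R^2}. \tag{7}$$

We put $a^*=\Delta^2/(2\sigma^2)$ and $\alpha=a^*/a=\Delta^2/R^2$.

**Theorem 1.**

(a) *Let $a>a^*$. For every descent rule and every $x_0\in S_\gamma$, we have $U=l^*$ almost surely. For each $\varepsilon>0$, uniformly in the rule and in $x_0$,*

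$$\mathbb P(U_k\ge l^*+\varepsilon)\le\exp\big(-k^{1-\alpha-o(1)}\big). \tag{8}$$

*If $f$ is locally Lipschitz, then also $U_k-l^*\le k^{-1/n+o(1)}$ almost surely.*

(b) *Let $a<a^*$ and $x\in\mathcal M$. Then $X_k$ converges to the nonglobal minimizer $x$ with positive probability in each of the following cases:*

- *$x_0=x$ and the rule rests at $x$;*
- *$x$ is strict, the rule has range $\lambda<\Delta$, and $\mathbb P(f(T_0)>f(x))>0$.*

*Proof.* Proposition 1 and (7) give everything except the two rates.

*Step 1.* Fix $r\in(\Delta,R)$ and take $W(u)=e^u\mathbf 1\{u\ge l^*+\varepsilon\}$. By Lemma 1(b), a bound of the form (5) holds on $\{l^*+\varepsilon\le f\le\gamma\}$, and $q_k=1$ on the rest of $S_\gamma$. By (7), $q_k\ge k^{-r^2/R^2}$ on $S_\gamma$ for large $k$. Lemma 4(b) then gives $\mathbb P(U_k\ge l^*+\varepsilon)\le\exp(-k^{1-r^2/R^2})$ for large $k$. Since $r$ can be arbitrarily close to $\Delta$, (8) follows.

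*Step 2.* Let $f$ be locally Lipschitz. Fix $s\in(0,1/2)$, and put $\delta=R\sqrt s/2$ and $t_k=k^{-(1-2s)/n}$. Choose $\varepsilon>0$ such that $f(y)<l^*+\varepsilon$ implies $\operatorname{dist}(y,S^*)<\delta$.

Suppose that $k/2\le j<k$ and $f(T_j)<l^*+\varepsilon$. Let $x^*$ be a point of $S^*$ nearest to $T_j$. We have $f<l^*+t_k$ on $S\cap B(x^*,t_k/\Lambda)$. For large $k$, by (2), a trial point falls in this set with conditional probability at least

$$v_0(t_k/\Lambda)^n\psi_j(2\delta)=k^{-1+s+o(1)}.$$

Therefore

$$\mathbb P(U_k\ge l^*+t_k)\le\mathbb P(U_{\lceil k/2\rceil}\ge l^*+\varepsilon)+\exp(-k^{s+o(1)}).$$

The right-hand side is summable by (8). We apply the Borel–Cantelli lemma and let $s$ tend to zero along a sequence. ■

**Remark 3.** Neither exponent can be improved. Take the rule $T_k=X_k$. If $\Delta>0$ and $x_0\in\mathcal M$, then (3) and the partial products of (6) give $\mathbb P(X_k=x_0)\ge\exp(-k^{1-\alpha+o(1)})$. If $f(x)=\|x\|$ and $t<\|x_0\|$, a union bound gives $\mathbb P(U_k<t)=O(k(\ln k)^{n/2}t^n)$.

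### 4.3. The Critical Value and the Probability of Failure

Throughout this subsection, $\Delta>0$ and $a\ge a^*$, so that $0<\alpha\le1$. We also assume:

**(E)** The function $f$ is locally Lipschitz, and there are $C,\nu,\delta_0>0$ such that

$$\operatorname{dist}\big(y,\{f=f(x)\}\big)\le C\,|f(y)-f(x)|^{\nu}\qquad\text{for }x\in\mathcal M,\ y\in S_\gamma\cap B(x,\delta_0).$$

One lower bound will need a further condition at a level $c$:

**(V)** $\operatorname{meas}\{c\le f<c+t\}=O(t^{\nu'})$ as $t\to0^+$, for some $\nu'>0$.

**Remark 4.** Every locally Lipschitz semialgebraic $f$ satisfies (E). This follows from the Łojasiewicz inequality: continuous semialgebraic functions $g,h$ with the same zeros on a compact semialgebraic set satisfy $|g|\le C|h|^\nu$ there (Bochnak *et al.*, 1998, Corollary 2.6.7). Such an $f$ also satisfies (V) if $\{f=c\}$ has measure zero, because the $t$-neighbourhood of a bounded semialgebraic null set has measure $O(t)$ (Yomdin and Comte, 2004).

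For $c\in\mathcal C$, define

$$h_k(c)=\min\{p_k(y):f(y)=c\}.$$

The minimum exists because $y\mapsto Q_k(y,\{f<c\})$ is continuous. Lemma 1(b) gives $h_k(c)\ge v\psi_k(r)$ for each $r>\Delta$, with $v$ depending on $r$. Together with (3), this yields

$$h_k(c)=k^{-\alpha+o(1)},\qquad p_k(x)=k^{-\alpha+o(1)}\qquad(c\in\mathcal C,\ x\in\mathcal M). \tag{9}$$

Suppose that all the widest traps are strict. They are then at least $\Delta$ apart, so $\mathcal M$ is finite. The set $\{f=c\}\setminus\mathcal M$ is compact, and Lemma 1 gives $p_k\ge v\psi_k(r)$ on it for some $r<\Delta$. In this case, therefore,

$$h_k(c)=\min\{p_k(x):x\in\mathcal M,\ f(x)=c\}\qquad\text{for large }k. \tag{10}$$

The difficulty is that trial points are centred at $T_k$, whose position we do not control. A displacement of order $1/\ln k$ already changes the probability of escape by a constant factor. The next lemma shows that either local progress outweighs the chance of escape, or the displacement is negligible. Put $b=\alpha/(2n+2)$.

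**Lemma 5.** *Fix $0<\delta\le\min(\delta_0,\Delta/4)$. Let $x\in\mathcal M$, $c=f(x)$ and $y\in S_\gamma\cap B(x,\delta)$. The following hold for large $k$, uniformly in $x$ and $y$.*

(a) *If $f(y)\ge c+k^{-b}$, then $A=S\cap B(x,k^{-b}/(2\Lambda))$ satisfies*

$$f\le f(y)-k^{-b}/2\ \text{ on }A,\qquad k^{-b}Q_k(y,A)\ge k^{-3\alpha/4}.$$

(b) *If $f(y)<c+k^{-b}$, then $Q_k(y,\{f<c\})=(1+o(1))\,p_k(y')$ for some $y'$ with $f(y')=c$. If $x$ is strict, we may take $y'=x$.*

*Proof.* (a) On $A$ we have $f\le c+k^{-b}/2$. For large $k$, $A\subset B(y,\Delta/2)$. By (2),

$$k^{-b}Q_k(y,A)\ge v_0(2\Lambda)^{-n}k^{-\alpha/2}\psi_k(\Delta/2).$$

It remains to note that $k^{\alpha/4}\psi_k(\Delta/2)\to\infty$ by (7).

(b) Since $\delta<\Delta$, we have $f(y)\ge c$. By (E), there is $y'$ with $f(y')=c$ and $\|y-y'\|\le Ck^{-b\nu}$. For $z\in S_\gamma$, (7) gives

$$\left|\ln\frac{\psi_k(\|z-y\|)}{\psi_k(\|z-y'\|)}\right|\le\frac{2\operatorname{diam}(S_\gamma)}{R^2}\,C\,\ell_kk^{-b\nu}\to0 .$$

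Integration over $\{f<c\}=L(y')$ proves the estimate. For large $k$ we have $\|y'-x\|<\Delta$, which forces $y'=x$ when $x$ is strict. ■

**Proposition 2.** *Let $0<\theta<1$.*

(a) *For each $\varepsilon>0$ there is $C_1$ such that, for every descent rule, every $x_0\in S_\gamma$ and every $k$,*

$$\mathbb P(U_k\ge l^*+\varepsilon)\le C_1\exp\Big(-(1-\theta)\,m\sum_{j<k}\min_{c\in\mathcal C}h_j(c)\Big).$$

(b) *Let $x\in\mathcal M$ be strict, and assume (V) at $c=f(x)$. If the rule has range $\lambda<\Delta$ and $\mathbb P(f(T_0)>c)>0$, there is $C_2>0$ such that, for every $k$,*

$$\mathbb P(U_k\ge c)\ge C_2\exp\Big(-(1+\theta)\,m\sum_{j<k}p_j(x)\Big).$$

*Proof.*

*Step 1.* Let $J(u)$ be the number of values $c\in\mathcal C$ with $c\le u$, and take

$$W(u)=e^u\,(2/\theta)^{J(u)}\,\mathbf 1\{u\ge l^*+\varepsilon\}.$$

We claim that, for large $k$, each $y\in S_\gamma$ satisfies either

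$$q_k(y)\ge m\max_{c\in\mathcal C}h_k(c), \tag{11}$$

or, for some $c\in\mathcal C$,

$$c\le f(y)<c+k^{-b}\quad\text{and}\quad q_k(y)\ge(1-\theta)\,m\,h_k(c). \tag{12}$$

If $f(y)<l^*+\varepsilon$, then $q_k(y)=1$ and (11) holds. For the other points, fix $\delta$ as in Lemma 5 and distinguish three cases.

- *$\operatorname{dist}(y,\mathcal M)\ge\delta$.* These points form a compact set on which $\rho<r$ for some $r<\Delta$. As in (5), $q_k(y)\ge k^{-r^2/R^2}$ for large $k$. By (9), this implies (11).
- *$y\in B(x,\delta)$ with $x\in\mathcal M$, and $f(y)\ge f(x)+k^{-b}$.* Use (4) with the set $A$ of Lemma 5(a) and $\tau=1-e^{-k^{-b}/2}$. Since $1-e^{-t}\ge t/2$ on $[0,1]$, we get $q_k(y)\ge k^{-3\alpha/4}/8$. Again (11) holds.
- *$y\in B(x,\delta)$ with $x\in\mathcal M$, and $c=f(x)\le f(y)<c+k^{-b}$.* On $\{f<c\}$ we have $W\circ f\le(\theta/2)W(f(y))$. By (4) and Lemma 5(b),
$$q_k(y)\ge(1-\theta/2)\big(1-e^{-(1-o(1))mh_k(c)}\big).$$
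Since $h_k(c)\to0$, this implies (12).

The claim and Lemma 4(b) prove (a).

*Step 2.* For (b), choose $\delta$ as in Lemma 5 and so small that $r=\Delta-2\delta$ satisfies

$$r>\lambda,\qquad r^2/R^2>\max\{3\alpha/4,\ \alpha-b\nu'\}. \tag{13}$$

Take $N$ and $F$ from Lemma 2, and put $w=e^{-f}\mathbf 1_N$. Condition on $\mathcal F_k$ and suppose that $X_k\in N$. Then $y=T_k\in N$ and $w(y)\ge w(X_k)$.

Let $e_k=Q_k(y,F\cap L(y))$. With probability $(1-e_k)^m$, no trial point falls in $F\cap L(y)$. In that event $w(X_{k+1})\ge w(y)$.

Suppose first that $f(y)\ge c+k^{-b}$. For large $k$, the set $A$ of Lemma 5(a) is disjoint from $F$. With probability $Q_k(y,A)(1-e_k)^{m-1}$, the first trial point falls in $A$ and the others avoid $F\cap L(y)$. In that event $w(X_{k+1})\ge(1+k^{-b}/2)w(y)$. Hence

$$\mathbb E[w(X_{k+1})\mid\mathcal F_k]\ge(1-e_k)^m\big(1+\tfrac12k^{-3\alpha/4}\big)w(y)\ge w(y)$$

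for large $k$, because $e_k\le\operatorname{meas}(F)\psi_k(r)=o(k^{-3\alpha/4})$ by (13).

Suppose next that $f(y)<c+k^{-b}$. Lemma 5(b), (V), (9) and (13) give

$$e_k\le Q_k(y,\{f<c\})+\psi_k(r)\operatorname{meas}\{c\le f<c+k^{-b}\}=(1+o(1))\,p_k(x).$$

Thus $(1-e_k)^m\ge e^{-(1+\theta)mp_k(x)}$ for large $k$.

*Step 3.* The estimates of Step 2 are uniform in $y$, and $w(X_k)=0$ when $X_k\notin N$. Consequently, there is a deterministic $k_0\ge1$ such that

$$\mathbb E\,w(X_{k+1})\ge e^{-(1+\theta)mp_k(x)}\,\mathbb E\,w(X_k),\qquad k\ge k_0.$$

Lemma 2(b) gives $\mathbb E\,w(X_{k_0})>0$. Since $w(X_k)\le e^{-c}\mathbf 1\{U_k\ge c\}$ and $\mathbb P(U_k\ge c)$ is nonincreasing, (b) follows. ■

**Theorem 2.** *Assume (E), and let $a=a^*>0$.*

(a) *We have $U=l^*$ almost surely, for every descent rule and every $x_0\in S_\gamma$, if and only if*

$$\sum_kh_k(c)=\infty\qquad\text{for every }c\in\mathcal C. \tag{14}$$

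(b) *If the widest traps are strict and have distinct values, then (14) is equivalent to*

$$I(x):=\int_{L(x)}\frac{dz}{(\|z-x\|-\Delta)^{1+n/2}}=\infty\qquad\text{for every }x\in\mathcal M. \tag{15}$$

*In this case, any single rule that rests at the widest traps gives $U=l^*$ almost surely from every $x_0\in S_\gamma$ if and only if (15) holds.*

*Proof.* (a) Assume (14), and take $W$ from Step 1 above. Along any trajectory, $f(T_k)\to U$. Since $\mathcal C$ is finite, for large $k$ the alternative (12) can hold at $y=T_k$ only with $c=U$. So each trajectory admits a single $c\in\mathcal C$ such that $q_k(T_k)\ge(1-\theta)mh_k(c)$ for all large $k$. Hence $\sum q_k(T_k)=\infty$. Lemma 4(a) gives $U<l^*+\varepsilon$ almost surely, for each $\varepsilon>0$.

Conversely, suppose that $\sum h_k(c)<\infty$ for some $c\in\mathcal C$. Start on $\{f=c\}$. While $U_k=c$, let $T_k$ be a fixed minimizer of $p_k$ on this level set. Afterwards, let $T_k=X_k$. This is a descent rule, and $\mathbb P(U=c)=\prod_k(1-h_k(c))^m>0$.

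(b) By (10), condition (14) says that $\sum_kp_k(x)=\infty$ for each $x\in\mathcal M$. Put $s(z)=\|z-x\|^2/\Delta^2-1$ and $g_s(u)=(\ln u)^{n/2}u^{-1-s}$. Since $R=\Delta$, (7) and Tonelli's theorem give

$$\sum_kp_k(x)=(\pi\Delta^2)^{-n/2}\int_{L(x)}\sum_kg_{s(z)}(k+d)\,dz .$$

On $[1,\infty)$, the functions $g_s$ are unimodal and bounded uniformly in $s>0$. Therefore, uniformly in $s>0$,

$$\sum_kg_s(k+d)=\int_1^\infty g_s(u)\,du+O(1)=\Gamma(1+n/2)\,s^{-1-n/2}+O(1).$$

The set $L(x)$ is bounded, and $s(z)$ is comparable to $\|z-x\|-\Delta$ on it. Thus $\sum_kp_k(x)$ and $I(x)$ are finite or infinite together.

Finally, if $I(x)<\infty$, the product (6) is positive. A rule resting at $x$ then fails with positive probability from $x_0=x$. ■

The last result gives the failure probability explicitly. For $x\in\mathcal M$, let

$$V_x(t)=\operatorname{meas}\big(L(x)\cap B(x,\Delta+t)\big).$$

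**Theorem 3.** *Assume (E), and let $a\ge a^*>0$. Suppose that every $y\in\mathcal M$ is strict and satisfies $V_y(t)\sim\kappa_yt^{\mu_y}$ as $t\to0^+$, with $\kappa_y,\mu_y>0$. Among the widest traps with the largest exponent $\mu$, let $x$ have the smallest coefficient $\kappa$. Assume (V) at $f(x)$, and put*

$$H=\frac{m\,\kappa\,\Gamma(\mu+1)}{(\pi R^2)^{n/2}}\Big(\frac{R^2}{2\Delta}\Big)^{\mu},\qquad \chi=1+\frac n2-\mu .$$

*Let the rule have range $\lambda<\Delta$, let $\mathbb P(f(T_0)>f(x))>0$, and let $0<\varepsilon\le f(x)-l^*$. Then*

$$-\ln\mathbb P(U_k\ge l^*+\varepsilon)\sim\begin{cases}\dfrac{H}{1-\alpha}\,k^{1-\alpha}(\ln k)^{\chi-1}&\text{if }a>a^*,\\[2mm] \dfrac H\chi\,(\ln k)^{\chi}&\text{if }a=a^*,\ \chi>0,\\[2mm] H\ln\ln k&\text{if }a=a^*,\ \chi=0.\end{cases}$$

*If $a=a^*$ and $\chi<0$, then $\mathbb P(U\ge f(x))>0$.*

*Proof.* Let $\widetilde V(u)=V_x\big(\sqrt{\Delta^2+R^2u}-\Delta\big)$. This function is bounded, and $\widetilde V(u)\sim\kappa(R^2u/(2\Delta))^\mu$ as $u\to0^+$. In particular, $u^{-\mu}\widetilde V(u)$ is bounded. By (7) and integration by parts,

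$$p_k(x)=\Big(\frac{\ell_k}{\pi R^2}\Big)^{n/2}e^{-\alpha\ell_k}\int_0^\infty e^{-t}\,\widetilde V(t/\ell_k)\,dt .$$

Dominated convergence gives

$$m\,p_k(x)\sim H\,k^{-\alpha}(\ln k)^{\chi-1}. \tag{16}$$

The same computation applies to every widest trap. By (10) and the choice of $x$, we have $\min_ch_k(c)\sim p_k(x)$.

In the three displayed cases, $\sum p_k(x)=\infty$. Since $\theta$ is arbitrary and $l^*+\varepsilon\le f(x)$, the two parts of Proposition 2 yield

$$-\ln\mathbb P(U_k\ge l^*+\varepsilon)\sim m\sum_{j<k}p_j(x).$$

Summing (16) gives the formulas. In the remaining case the series converges, and Proposition 2(b) gives $\mathbb P(U\ge f(x))>0$. ■

### 4.4. Practical Choice of the Parameters

Any bound $\Delta\le\overline\Delta$ gives the sufficient condition $a>\overline\Delta^{\,2}/(2\sigma^2)$. One may take for $\overline\Delta$ any radius within which optimality implies global optimality. Chen *et al.* (2019, Theorem 4) provide such radii for perturbations of Polyak–Łojasiewicz functions.

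If $f(x)=\sum_if_i(x_i)$ on a box, a nonoptimal point can be improved by changing one nonoptimal coordinate. Hence

$$\Delta\le\max_i\,\sup\rho_{f_i}, \tag{17}$$

where $\rho_{f_i}$ is the function $\rho$ of the one-dimensional problem.

By Lemma 3, a constant sample size does not affect the threshold, while $m_k=\lceil(k+1)^s\rceil$, $s>0$, divides it by $1+s$. When nothing is known about $\Delta$, the schedule $\xi_k^2=\ln\ln(k+16)/\ln(k+16)$ has infinite reach, so Proposition 1(a) always applies.

## 5. Examples

**Example 1.** (Rastrigin) On $\mathbb R^n$, let

$$f(x)=\sum_{i=1}^n\big(x_i^2+10-10\cos2\pi x_i\big).$$

A coordinate with $|x_i|>1/2$ is improved by a unit shift in the direction of zero. Any other nonzero coordinate is improved by setting it to zero. By (17), $\Delta\le1$. Thus $\sigma^2a>1/2$ ensures global convergence in every dimension and from every starting point.

For $x_0=(5,\dots,5)$, the initial sublevel set contains $\pm x_0$. Hence $\beta\ge10\sqrt n$, and the earlier condition requires $\sigma^2a>50n$.

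**Example 2.** (A corner) On $\mathbb R^n$, with $\gamma>1$ and $e_1=(1,0,\dots,0)$, let

$$f(x)=\min\{1+\|x\|_1,\ \|x-2e_1\|_1\}.$$

The only trap is $0$. It is strict, $\Delta=1$, and (E) and (V) hold. Near $e_1$, the set $L(0)$ consists of the points $(1+u,z)$ with $\|z\|_1<u$. It follows that $V_0(t)\sim2^{n-1}t^n/n!$.

At $a=a^*=1/(2\sigma^2)$ we obtain $H=m/(2\pi^{n/2})$ and $\chi=1-n/2$. For any rule of range less than $1$ with $f(T_0)>1$, Theorem 3 gives the following.

| Dimension | $\mathbb P(U_k\ge1)$ at $a=a^*$ |
|---|---|
| $n=1$ | $\exp\big(-(1+o(1))\,m\sqrt{(\ln k)/\pi}\big)$ |
| $n=2$ | $(\ln k)^{-m/(2\pi)+o(1)}$ |
| $n\ge3$ | bounded away from zero |

If $\|\cdot\|_1$ is replaced by the Euclidean norm, $a^*$ is unchanged, but $V_0(t)$ has order $t^{(n+1)/2}$. Then $I(0)\ge t^{-1-n/2}V_0(t)\to\infty$, and the critical schedule converges globally in every dimension. The failure for $n\ge3$ is therefore caused by the corner of $L(0)$.

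**Example 3.** (The error bound cannot be omitted from Theorem 2) Let $S=[-1,3]$, $\gamma=1$, $\eta_j=e^{-j^3}$ and

$$f(x)=\min\Big\{|x|,\ \inf_{j\ge1}\big(\eta_j+|x+1/j|\big),\ |x-2|-1\Big\}.$$

This function is Lipschitz, with $l^*=-1$, $\Delta=1$ and $\mathcal M=\{0\}$. The trap $0$ is strict and $L(0)=(1,3)$. Thus (15) holds, and so does (14), since their equivalence did not use (E).

Since $\eta_j\le1/(j(j+1))$, we have $f(-1/j)=\eta_j$. The set $L(-1/j)$ is covered by two sets. One is the $\eta_j$-neighbourhood of $\{0\}\cup\{-1/i:i\ge1\}$, which has measure $O(\sqrt{\eta_j})$. The other is $(1-\eta_j,3]$, which lies at distance at least $1+1/(2j)$ from $-1/j$.

Take $a=a^*$, $j_k=\lceil\sqrt{\ell_k}\rceil$ and $x_0=-1/j_0$. Let $T_k=-1/j_k$ until a trial point is accepted, and $T_k=X_k$ afterwards. By (7),

$$p_k(-1/j_k)=O\Big(\sqrt{\ell_k}\,\big(e^{-\ell_k^{3/2}/2}+e^{-\ell_k-\ell_k/j_k}\big)\Big),$$

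which is summable. With positive probability no trial point is ever accepted, and then $U=0>l^*$.

## 6. Concluding Remarks and Open Questions

For continuous objectives with compact sublevel sets, the requirement that $a$ be sufficiently large can be replaced by $a>\Delta^2/(2\sigma^2)$. For no such objective does a smaller constant serve all descent rules and starting points. Under the assumptions of Section 4.3, the shape of the set of better points decides the critical case and determines the leading term of the logarithm of the failure probability.

These results are asymptotic. Even when $a^*$ is bounded independently of $n$, the constants in the rates may grow rapidly with $n$. A particular rule with steps longer than $\Delta$ may also succeed below $a^*$ from typical starting points, and its own threshold remains to be found. The Metropolis dynamics is not covered here; its threshold should involve both the width and the depth of the traps.
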